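# Small Spikes Beyond p = n: A Sharp Threshold and the Exact Classification Error for the Non-Gaussian Spiked Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectrally-corrected and regularized LDA (SRLDA) uses small spiked eigenvalues as well as large ones, but it must drop the small ones when the dimension $p$ exceeds the sample size $n$. We show that this barrier is special to Gaussian noise. In the model $x=\mu_i+\Sigma^{1/2}z$, let the noise entries have Fisher information $F$. Each spike then acts as a pair of spikes $\lambda_+\ge0\ge\lambda_-$, and its direction can be estimated from centered data if and only if $\lambda_+^2+\lambda_-^2>\lim p/n$. Recoverable small spikes therefore exist exactly when $\lim p/n<1+(F-1)^2$. For large spikes, the threshold strictly improves on that of entrywise-transformed PCA. We also find the exact limiting minimax misclassification rate over all classifiers, for any fixed number of large and small spikes, and approach it with an explicit rule. In an example, the optimal error is arbitrarily small while SRLDA is close to chance.

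## 1. Introduction

Linear discriminant analysis (LDA) needs an estimate of the common covariance matrix $\Sigma$. When $p/n\to J>0$, the sample covariance matrix is inconsistent. Random matrix theory describes its bias precisely under the spiked model, in which $\Sigma$ has finitely many eigenvalues $1+\lambda_j$ different from one.

Li, Luo, Bai, Zhou and Pu [1] built SRLDA on this description. Their distinctive step is to include small spikes, $-1<\lambda_j<0$, which they find to be numerous in image data. Their theory assumes Gaussian classes, $J<1$ and $\lambda_j^2>J$. When $n<p$, they set the number of small spikes to zero. The condition $\lambda_j^2>J$ also governs the sample eigenvalues of non-Gaussian data [5]. We ask whether it limits every method, and how low the classification error can be.

Earlier work falls into two groups. The first adjusts the spectrum of the sample covariance matrix, by spike-wise weights [2], shared regularization [1], spectral enhancement [3] or general shrinkage [4]. These rules use only sample means and covariances. The second group applies the score function of the noise to each entry before PCA. For additive spikes, this multiplies the signal-to-noise ratio by the Fisher information [6, 7].

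The closest work is by Jung, Chung and Lee [8, 9], who treat large spikes in the model $\Sigma^{1/2}z$. After optimizing the entrywise transformation, they obtain an outlier when $\lambda_+^2>J$, with $\lambda_+$ as in (4.1) below.

We keep the data and their score as two separate views. This reveals a second effective spike $\lambda_-$, of the opposite sign, and leads to the threshold $\lambda_+^2+\lambda_-^2=J$. We prove matching lower bounds for all estimators and all classifiers, regardless of running time. The Gaussian model of [1] is the case $F=1$.

Several ideas are borrowed. Sum-of-squares thresholds and optimal weights are known for several Gaussian views with positive spikes [10, 11]. Our iteration is a linear form of approximate message passing [12], analyzed through Voiculescu's operator model [20]. The lower bound is an area argument in the spirit of [13, 14]. It needs likelihood calculations for only one observation at a time, which is why it can handle small spikes and non-Gaussian noise together.

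Section 2 defines the model and the classifier. Section 3 gives the limiting error and the lower bound, and Section 4 gives the threshold. Section 5 treats several classes, Section 6 contains the example, and Section 7 concludes. The longer proofs are in the appendices.

## 2. Binary Classification and the Two-View Classifier

We have $n_i$ independent observations from class $\Pi_i$, $i=0,1$, and $n=n_0+n_1$. A test point belongs to $\Pi_i$ with probability $\pi_i>0$. An observation from $\Pi_i$ is
$$
x=\mu_i+\Sigma^{1/2}z,\qquad \Sigma=I_p+\sum_{j=1}^d\lambda_jv_jv_j^T,\qquad \mu_i=V\theta_i. \tag{2.1}
$$
The matrix $V=[v_1,\dots,v_d]$ has orthonormal columns and is unknown. We allow $\lambda_j=0$, so the means may have components outside the spikes. The square root is the symmetric one:
$$
\Sigma^{1/2}=I_p+V\Gamma V^T,\qquad \Gamma=\operatorname{diag}(\gamma_j),\qquad \gamma_j=\sqrt{1+\lambda_j}-1 .
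$$
The entries of $z$ are independent with density $f$, mean zero and variance one. We treat $f$, $\lambda_j$ and $\theta_i$ as known.

Let $h=-f'/f$ and $F=\mathbb E h(z_1)^2$. Under Assumption 3.3 below, integration by parts gives $\mathbb Eh(z_1)=0$, $\mathbb Ez_1h(z_1)=1$ and $\mathbb Eh'(z_1)=F$. Thus $F\ge1$, with equality only for normal $f$. Put
$$
g(u)=\frac{h(u)-u}{\sqrt{F-1}},\qquad e=(e_1,e_2)^T=\big(1,\sqrt{F-1}\big)^T .
$$
Then $(z_1,g(z_1))$ is centered with identity covariance, and $\mathbb Eg'(z_1)=e_2$. Functions act entrywise on vectors and matrices. If $F=1$, we attach an independent standard normal variable to each entry and use it as the value of $g$. All formulas below remain valid.

Write $x=z+V\eta$ with $\eta=\theta_i+\Gamma V^Tz$. Appendix A shows that $g(x)$ behaves like $g(z)+e_2V\eta$. The pair $(V^Tx,V^Tg(x))$ then has limiting mean $m_i$ and covariance $D$, where
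$$
m_i=e\otimes\theta_i,\qquad D=BB^T,\qquad B=\begin{pmatrix}I+\Gamma&0\\ e_2\Gamma&I\end{pmatrix}. \tag{2.2}
$$
Put $L=D-I_{2d}$. For a $d\times d$ matrix $R$, let $\bar R=I_2\otimes R$. For a $2d\times2d$ matrix $A$, let $\tau(A)=A_{11}+A_{22}$ be the sum of its diagonal blocks.

With $\alpha=\lim n/p$, $\nu_i=\lim n_i/n$ and $\Theta=\sum_i\nu_i\theta_i\theta_i^T$, define for $R\succeq0$
$$
G(R)=\bar R(I+D\bar R)^{-1},\qquad \Psi(R)=F\Theta+\tau\big(LG(R)L\big).
$$
For invertible $R$ we have $G(R)=(\bar R^{-1}+D)^{-1}$. Hence $\Psi$ is continuous, bounded and increasing in the semidefinite order, and $\Psi(\kappa R)\preceq\kappa\Psi(R)$ for $\kappa\ge1$. The sequence
$$
R_0=0,\qquad R_{t+1}=\alpha\Psi(R_t) \tag{2.3}
$$
therefore increases to a fixed point $R_*$.

Let $X$ be the $n\times p$ data matrix, and put $X_1=X/\sqrt p$ and $X_2=g(X)/\sqrt p$. Let $M$ be the $n\times2d$ matrix with row $m_i^T/\sqrt p$ for each observation from $\Pi_i$. Put $H_t=(I+D\bar R_t)^{-1}L$. Starting from $U_0=0$ and $C_{-1}=0$, compute
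$$
\begin{aligned}
C_t=[C_{t,1},C_{t,2}]&=\big([X_1U_t,X_2U_t]-C_{t-1}-M\bar R_t\big)H_t+M,\\
U_{t+1}&=X_1^TC_{t,1}+X_2^TC_{t,2}-\alpha U_t\,\tau(H_t).
\end{aligned} \tag{2.4}
$$
Each step takes $O(npd)$ operations. Reduce a test point to $\zeta_t(x)=(U_t^Tx,\,U_t^Tg(x))\in\mathbb R^{2d}$. The classifier $\psi_t$ chooses $\Pi_0$ when
$$
(m_0-m_1)^T(I+\bar R_tD)^{-1}\Big(\zeta_t(x)-\bar R_t\frac{m_0+m_1}2\Big)>c,\qquad c=\log\frac{\pi_1}{\pi_0}. \tag{2.5}
$$
For any classifier $\psi$, its true error, averaged over the training sample, is
$$
\varepsilon(\psi,V)=\sum_i\pi_i\,P\big(\psi(x)\ne i\mid x\in\Pi_i\big).
$$

## 3. Limit of the True Error and a Lower Bound for All Classifiers

**Assumption 3.1.** $p/n_i\to J_i\in(0,\infty)$ and $p/n\to J=1/\alpha$.

**Assumption 3.2.** The number $d$, the values $\lambda_j>-1$ and the vectors $\theta_0\ne\theta_1$ are fixed.

Unlike [1], we do not require $J<1$, distinct spikes or $\lambda_j^2>J$.

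**Assumption 3.3.** The density $f$ is positive, three times continuously differentiable, and has all moments. The functions $h'$ and $h''$ are bounded.

The equal mixtures of $N(\pm\sqrt{1-u^2},u^2)$, $0<u\le1$, satisfy this assumption and realize every $F\ge1$.

**Assumption 3.4.** $V$ belongs to the set $\mathcal V_p$ of orthonormal frames with $\max_{i,j}|V_{ij}|\le p^{-1/2}\log p$.

A uniformly random frame lies in $\mathcal V_p$ with probability tending to one. With $\Phi$ the standard normal distribution function, define
$$
\Delta(R)^2=(m_0-m_1)^TG(R)(m_0-m_1),
$$
$$
\mathcal E(R)=\pi_0\Phi\Big(-\frac{\Delta(R)}2+\frac c{\Delta(R)}\Big)+\pi_1\Phi\Big(-\frac{\Delta(R)}2-\frac c{\Delta(R)}\Big).
$$

**Theorem 1.** Under Assumptions 3.1–3.4, for each $t\ge1$, $\varepsilon(\psi_t,V)\to\mathcal E(R_t)$ uniformly over $V\in\mathcal V_p$. Moreover, $\mathcal E(R_t)\downarrow\mathcal E(R_*)$ as $t\to\infty$.

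*Proof.* See Appendix A.

**Theorem 2.** Under Assumptions 3.1–3.3, let $V$ be uniformly distributed. Every sequence of classifiers satisfies $\liminf\mathbb E\,\varepsilon(\psi,V)\ge\mathcal E(R_*)$. Consequently,
$$
\lim_{p\to\infty}\ \inf_\psi\ \sup_{V\in\mathcal V_p}\varepsilon(\psi,V)=\mathcal E(R_*).
$$

*Proof.* See Appendix B.

The classifiers in Theorem 2 may be arbitrary measurable functions of the training sample and the test point.

## 4. The Sharp Threshold for Large and Small Spikes

Take $d=1$, with spike $\lambda\ne0$ and $\gamma=\sqrt{1+\lambda}-1$. The matrix $L$ has trace $2\gamma+F\gamma^2$ and determinant $-(F-1)\gamma^2$. Its eigenvalues are
$$
\lambda_\pm=\gamma+\frac{F\gamma^2}2\pm\frac{|\gamma|}2\sqrt{4F+4F\gamma+F^2\gamma^2}. \tag{4.1}
$$
For $F=1$ they are $\lambda$ and $0$. For $F>1$ they satisfy $\lambda_+>0>\lambda_->-1$, whatever the sign of $\lambda$. Put $\ell_\pm=1+\lambda_\pm$ and
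$$
T=\lambda_+^2+\lambda_-^2=\gamma^2\big[(2+F\gamma)^2+2(F-1)\big].
$$
If $T\le J$, let $\rho=0$. Otherwise, let $\rho>0$ be the unique solution of
$$
\frac{\lambda_+^2}{1+\ell_+\rho}+\frac{\lambda_-^2}{1+\ell_-\rho}=J. \tag{4.2}
$$

**Theorem 3.** Suppose we observe $n$ independent copies of $(I+\lambda vv^T)^{1/2}z$, where $p/n\to J\in(0,\infty)$, $v$ is uniform on the sphere, and Assumption 3.3 holds.

(a) Every unit-vector estimator $\hat v$ satisfies
$$
\limsup\mathbb E\langle\hat v,v\rangle^2\le\frac\rho{1+\rho}.
$$

(b) Suppose $T>J$, and put $\beta=1-(1+\lambda)^{-1/2}$. Let $\hat v$ be a unit eigenvector for the largest eigenvalue of
$$
S_h=\frac\beta p\Big(X^Th(X)+h(X)^TX-F\beta\,X^TX\Big).
$$
Then $\langle\hat v,v\rangle^2\to\rho/(1+\rho)$ in probability.

*Proof.* See Appendix C.

For $F=1$ and $\lambda^2>J$, the optimal overlap is $(\lambda^2-J)/(\lambda(\lambda+J))$, the coefficient $a_j$ used in [1]. Call a spike *recoverable* if some estimator has positive limiting overlap. By Theorem 3, this means $T>J$.

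**Corollary 4.** A recoverable small spike exists if and only if $J<1+(F-1)^2$.

*Proof.* Put $u=-\gamma\in(0,1)$. Then
$$
\frac{dT}{du}=4u\big[(Fu-1)^2+F(1-u)\big]>0,
$$
and $T\to1+(F-1)^2$ as $u\to1$. ∎

Thus the normal law is the only density in Assumption 3.3 for which small spikes require $J<1$.

For a large spike and $F>1$, Theorem 3 also gives recovery in the range $\lambda_+^2\le J<T$, beyond the threshold of [8]. As $\lambda\downarrow0$, the ratio $T/\lambda_+^2$ tends to $2(1+F)/(1+\sqrt F)^2$. For large $F$, the sample size needed for a weak spike is therefore nearly halved.

## 5. The Case of Multiple Classes

Let there be a fixed number $K$ of classes in (2.1), with distinct vectors $\theta_i$. Define $\Theta$, $M$, $R_t$ and $U_t$ as before, and assign $x$ to the class that maximizes
$$
m_i^T(I+\bar R_tD)^{-1}\zeta_t(x)-\tfrac12m_i^TG(R_t)m_i+\log\pi_i. \tag{5.1}
$$

**Theorem 5.** Theorems 1 and 2 hold for $K$ classes, with $\mathcal E(R)$ the Bayes error for the laws $N(G(R)^{1/2}m_i,I_{2d})$ under the priors $\pi_i$.

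*Proof.* Rule (5.1) is the Bayes rule for the Gaussian limits in Lemma A.1. Ties have probability zero, because the range of $R_t$ contains every $\theta_i$. The Bayes error is a continuous decreasing function of the Gram matrix $(m_i^TG(R_t)m_j)_{i,j}$ and equals $\mathcal E(R_t)$. Neither Lemma A.1 nor Appendix B uses $K=2$. ∎

## 6. An Example

Take $d=1$, $\lambda<0$, $\mu_0=0$, $\mu_1=av$ with $a>0$, and $\pi_0=\pi_1=1/2$. Fix $J>1$ and let $J_1$ be large, so that $\Pi_1$ is rare in the training sample. The fixed-point equation is
$$
R_*=\frac{Fa^2}{J_1}+\frac1J\sum_\pm\frac{\lambda_\pm^2R_*}{1+\ell_\pm R_*},
$$
so $R_*\downarrow\rho$ as $J_1\to\infty$. Since $Be=(1+\gamma)e$, we have $e^TD^{-1}e=F/\det D$. Inverting the $2\times2$ matrix $I+RD$ gives
$$
\Delta(R)^2=\frac{a^2FR(1+R)}{(1+\ell_+R)(1+\ell_-R)} .
$$
Theorem 2 now gives two cases.

- If $T\le J$, the limiting minimax error tends to $1/2$ as $J_1\to\infty$, for every $a$.
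- If $T>J$, it is at most $\Phi(-\Delta(\rho)/2)$ for every $J_1$. This bound tends to zero as $a$ grows.

Here SRLDA discards the small spike and thresholds $\hat\mu^Tx$, where $\hat\mu=\bar x_0-\bar x_1$. In probability,
$$
\max_i|\hat\mu_i|\to0,\qquad \hat\mu^T(\mu_0-\mu_1)\to a^2,\qquad \hat\mu^T\Sigma\hat\mu\to(1+\lambda)a^2+J_0+J_1.
$$
By the central limit theorem, its limiting error with any intercept is at least $\Phi(-a^2/(2\sqrt{J_1}))$. This tends to $1/2$ as $J_1\to\infty$.

For concrete values, take $\lambda=-0.99$ and $J=150/100$ from the simulation design of [1], and let $a=2$. If $F\le1.87$, then $T<J$, and every classifier approaches chance as $J_1\to\infty$. If $F=4$, then $\lambda_+\approx2.437$, $\lambda_-\approx-0.997$ and $\rho\approx3.07$. The small spike is estimated with squared overlap about $0.75$, and the limiting optimal error is below $2\%$ for every $J_1$.

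## 7. Conclusion

1. The smallest limiting error in the spiked model (2.1) is $\mathcal E(R_*)$, and rule (2.5) approaches it.
2. The restrictions $\lambda^2>J$ and, for small spikes, $J<1$ are sharp only for Gaussian noise. In general they become $T>J$ and $J<1+(F-1)^2$.
3. Small spikes matter even when $\Sigma$ has none, since a large spike in non-Gaussian noise produces an effective small spike.

The procedures use the known density and the symmetric square root in (2.1). We have not treated unknown $f$. Theorem 3(a) concerns estimation, and we make no claim about testing below the threshold.

## Appendix A. Proof of Theorem 1

For use in Appendix B, we allow side information
$$
Y=\omega V+\sqrt\omega\,\Xi,\qquad \omega\ge0,
$$
where $\Xi$ has independent $N(0,1/p)$ entries. Add $Y$ to $U_{t+1}$ in (2.4), and add $\omega I$ to $R_{t+1}$ in (2.3). The next lemma does not need $\theta_0\neq\theta_1$.

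**Lemma A.1.** For any sequence $V\in\mathcal V_p$ and fixed $t$, in probability,
$$
V^TU_t\to R_t,\qquad U_t^TU_t\to R_t+R_t^2,\qquad \max_{i,j}|(U_t)_{ij}|\to0.
$$
Moreover, $\zeta_t(x)$ converges in law to $N(\bar R_tm_i,\bar R_t+\bar R_tD\bar R_t)$ if $x\in\Pi_i$, and to $N(0,\bar R_t+\bar R_t^2)$ if $x\sim f^{\otimes p}$.

*Proof. Step 1: linearization.* Write $X=Z+EV^T$, where the rows of $E$ are the vectors $\eta^T$. Their moments are bounded, so $\max|E_{lj}|=O_P(p^{1/10})$ and $\|E\|_F=O_P(\sqrt p)$. Let $E_j$ be the $j$th column of $E$, and let $Z'$ have entries $g'(Z_{li})-e_2$. Taylor's formula gives
$$
g(X)=g(Z)+e_2EV^T+\sum_j\operatorname{diag}(E_j)\,Z'\operatorname{diag}(v_j)+\text{remainder}.
$$
The remainder has Frobenius norm at most $C\max|(EV^T)_{li}|\,\|E\|_F=o_P(\sqrt p)$. Each of $Z$, $g(Z)$ and $Z'$ has independent, identically distributed, centered entries with all moments, so its operator norm is $O_P(\sqrt p)$. Thus the sum over $j$ also has norm $o_P(\sqrt p)$.

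With $Z_1=Z/\sqrt p$, $Z_2=g(Z)/\sqrt p$ and $M=[M_1,M_2]$, we obtain in operator norm
$$
X_k=Z_k+e_kZ_1V\Gamma V^T+M_kV^T+o_P(1),\qquad k=1,2. \tag{A.1}
$$
If $F=1$, this holds with no error term.

*Step 2: a limiting model.* Call the columns of $V$, $\Xi$ and $M$ *roots*, and condition on them. We may assume that their entries are $O(p^{-1/2}\log p)$ and that their inner products converge. A *word* is an alternating product of matrices $Z_k$ and $Z_k^T$ applied to a root.

Let $\mathbb H_0$ and $\mathbb H_0'$ be spanned by the roots from $\mathbb R^p$ and $\mathbb R^n$, respectively, with their limiting inner products. Form Hilbert spaces with orthogonal decompositions
$$
\mathbb H=\mathbb H_0\oplus\mathsf b_1\mathbb H'\oplus\mathsf b_2\mathbb H',\qquad 
\mathbb H'=\mathbb H_0'\oplus\mathsf a_1\mathbb H\oplus\mathsf a_2\mathbb H,
$$
where $\mathsf a_k$ and $\mathsf b_k$ are isometries. We claim that inner products of words converge in probability to those obtained from the substitution
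$$
Z_k\mapsto\sqrt\alpha\,\mathsf a_k+\mathsf b_k^*. \tag{A.2}
$$

An inner product with $s$ matrix factors is a sum over walks of length $s$ in the complete bipartite graph. Each walk has a deterministic weight $O(p^{-s/2-1}\log^2p)$. Its expectation vanishes unless each edge is used at least twice, so contributing walks have at most $s/2+1$ vertices. Those with fewer vertices contribute $o(1)$ in total.

The remaining walks go around a tree, use each edge exactly twice, and return to their starting point. Since $(z_1,g(z_1))$ has identity covariance, both uses of an edge must carry the same index $k$. Each new vertex contributes $\alpha$ or $1$, according to its side. The starting vertex contributes the inner product of the two roots. Expanding (A.2) gives the same sum, since $\mathsf a_k^*\mathsf a_l=\delta_{kl}I$, $\mathsf b_k^*\mathsf b_l=\delta_{kl}I$, and the adjoints annihilate roots.

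For the variance, two walks must share an edge. Contributing pairs have at most $s+1$ vertices, so the variance is $O(p^{-1}\log^4p)$. This proves the claim.

The same count, for four walks with a fixed common endpoint, bounds the fourth moment of a coordinate of a word by $O(p^{-2}\log^4p)$. Hence the largest coordinate of each word tends to zero in probability.

By (A.1) and induction, each column of $U_t$ is a fixed linear combination of words, up to $o_P(1)$ in norm. Its largest coordinate thus tends to zero, and its inner products can be computed in the limiting model.

*Step 3: the recursion.* In that model,
$$
X_k=\mathsf b_k^*+A_k+M_kV^T,\qquad A_k=\sqrt\alpha\,(\mathsf a_k+e_k\mathsf a_1V\Gamma V^T).
$$
By (2.2),
$$
A_k^*A_l=\alpha(\delta_{kl}I+VL_{kl}V^T),\qquad A_k^*M=0. \tag{A.3}
$$
We show by induction that $V^TU_t=R_t$, $U_t^TU_t=R_t+R_t^2$ and $\mathsf b_k^*U_t=C_{t-1,k}$. These identities hold for $t=0$. If they hold for $t$, then
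$$
C_t=[A_1U_t,A_2U_t]H_t+M.
$$
The Gram matrix of $[A_1U_t,A_2U_t]$ is $\alpha(\bar R_t+\bar R_tD\bar R_t)$, and $\tau(M^TM)=\alpha F\Theta$. Therefore $\tau(C_t^TC_t)=\alpha\Psi(R_t)$. Also, by (A.3),
$$
\sum_kX_k^*C_{t,k}=\sum_k\mathsf b_kC_{t,k}+\alpha U_t\tau(H_t)+\alpha V\Psi(R_t).
$$
Hence
$$
U_{t+1}=VR_{t+1}+\sqrt\omega\,\Xi+\sum_k\mathsf b_kC_{t,k}.
$$
The summands are mutually orthogonal, which gives the three identities for $t+1$.

*Step 4: a test point.* For $x=z+V\eta$, Taylor's formula and the smallness of the entries of $U_t$ give
$$
U_t^Tg(x)=U_t^Tg(z)+U_t^T\operatorname{diag}(g'(z))V\eta+o_P(1)=U_t^Tg(z)+e_2R_t\eta+o_P(1).
$$
Likewise, $U_t^Tx=U_t^Tz+R_t\eta+o_P(1)$. Given the training data, Lindeberg's theorem applies to the projections of $z$ and $g(z)$ on $V$ and on $U_t-VR_t$. The latter matrix is asymptotically orthogonal to $V$, with Gram matrix $R_t$. This gives the first normal limit. Setting $\eta=0$ gives the second. ∎

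Now take $\omega=0$. Under $\Pi_i$, the statistic in (2.5) converges in law to $N((-1)^i\Delta^2/2,\Delta^2)$, where $\Delta=\Delta(R_t)$. Here $\Delta>0$ because $R_t\succeq\alpha F\Theta$. Since the sequence $V\in\mathcal V_p$ was arbitrary, the convergence of the error is uniform. The last assertion of Theorem 1 follows from $R_t\uparrow R_*$. ∎

## Appendix B. Proof of Theorem 2

We vary both the sample size and the side information. Lemma A.1 bounds both partial derivatives of a normalized mutual information, and the boundary values force equality.

*Step 1: a deterministic potential.* For $\alpha\ge0$ and $\omega>0$, the iterates increase to a solution $R=R(\alpha,\omega)$ of
$$
R=\omega I+\alpha\Psi(R).
$$
This solution is unique and locally Lipschitz in $(\alpha,\omega)$. Indeed, let $R'$ be a solution for $(\alpha',\omega')$, and put $\delta=|\omega-\omega'|+|\alpha-\alpha'|\sup\|\Psi\|$. Take the least $\kappa\ge1$ with $R'\preceq\kappa R$. Then
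$$
R'\preceq(\omega+\delta)I+\kappa\alpha\Psi(R)=\kappa R+\big(\delta-(\kappa-1)\omega\big)I.
$$
Minimality gives $\kappa\le1+\delta/\omega$. Exchanging $R$ and $R'$ completes the argument.

Put $Q=R(I+R)^{-1}$ and
$$
\mathcal K(Q)=\tfrac12\big[F\operatorname{tr}(Q\Theta)+\operatorname{tr}(\bar QL)-\log\det(I+\bar QL)\big].
$$
This function is continuous on $0\preceq Q\preceq I$. It is the Kullback–Leibler divergence from the first Gaussian law in Lemma A.1 to the second, with $R$ in place of $R_t$, averaged over $i\sim\nu$.

Since $(\bar Q^{-1}+L)^{-1}=G(R)$, its gradient is $\Psi(R)/2$. Thus $Q(\alpha,\omega)$ is a stationary point of
$$
\alpha\mathcal K(Q)+\frac{1+\omega}2\operatorname{tr}Q+\frac12\log\det(I-Q).
$$
The value $\mathcal P(\alpha,\omega)$ at this point satisfies
$$
\partial_\alpha\mathcal P=\mathcal K(Q),\qquad \partial_\omega\mathcal P=\tfrac12\operatorname{tr}Q,\qquad \mathcal P(0,\omega)=\tfrac d2\big(\omega-\log(1+\omega)\big). \tag{B.1}
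$$

*Step 2: its finite-sample counterpart.* Let $V$ be uniform, and for now draw the labels independently from $\nu$. Lemma A.1 still applies, by conditioning. Let $\mathcal D_l$ consist of $Y$ and $l$ labelled observations, and let $(x,y)$ be a further labelled observation.

Let $P_l$ be the law of $(\mathcal D_l,x,y)$. Let $P_l^0$ be the law obtained by replacing $x$ with an independent draw from $f^{\otimes p}$. Define
$$
\mathcal K_l=\mathrm{KL}(P_l\|P_l^0),\qquad 
\mathcal K_\infty=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(x\mid V,y)\,\|\,f^{\otimes p}\big).
$$
Then $\mathcal K_l$ is nondecreasing in $l$, and $I(V;x,y\mid\mathcal D_l)=\mathcal K_\infty-\mathcal K_l$. For $l=\lfloor\alpha p\rfloor$, put
$$
\mathcal P_p(\alpha,\omega)=\frac{l\,\mathcal K_\infty-I(V;\mathcal D_l)}p+\frac{d\omega}2,\qquad 
q_p(\alpha,\omega)=\mathbb E\big\|\mathbb E[V\mid\mathcal D_l]\big\|_F^2.
$$

We use two identities for a channel $\sqrt s\,w+N(0,I)$ with bounded input $w$. The derivative in $s$ of the mutual information is half the minimum mean squared error [15]. The derivative of that error is minus the expected squared Frobenius norm of the posterior covariance [16]. Together with the chain rule, they give
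$$
\mathcal P_p(\alpha,\omega)=\mathcal P_p(0,\omega)+\frac1p\sum_{j=0}^{l-1}\mathcal K_j,\qquad 
\partial_\omega\mathcal P_p=\frac{q_p}2, \tag{B.2}
$$
$$
\partial_\omega q_p=p\,\mathbb E\big\|\operatorname{Cov}(\operatorname{vec}V\mid\mathcal D_l)\big\|_F^2. \tag{B.3}
$$

Lemma A.1 implies, for $\alpha,\omega>0$,
$$
\liminf\mathcal K_{\lfloor\alpha p\rfloor}\ge\mathcal K(Q),\qquad \liminf q_p\ge\operatorname{tr}Q. \tag{B.4}
$$
For the first inequality, pass to $(\zeta_t(x),y)$ and use lower semicontinuity of divergence under weak convergence. For the second, estimate $V$ by $U_t(I+R_t)^{-1}$, with each column projected onto the unit ball. Its limiting squared error is at most $\operatorname{tr}(I+R_t)^{-1}$, while the minimum is $d-q_p$. In both cases let $t\to\infty$.

*Step 3: boundary values.* At $x=z+V\eta$, the log-likelihood ratio in $\mathcal K_\infty$ is
$$
-\log\det(I+\Gamma)+\sum_i\big[\log f(z_i)-\log f(z_i+(V\eta)_i)\big].
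$$
The sum equals
$$
h(z)^TV\eta+\tfrac12\eta^TV^T\operatorname{diag}(h'(z))V\eta+O\big(\|V\eta\|_3^3\big).
$$
The first term has mean $\operatorname{tr}\Gamma$ for every $V$. On $\mathcal V_p$, the other two have total mean $\frac F2(\operatorname{tr}\Theta+\operatorname{tr}\Gamma^2)+o(1)$. Outside $\mathcal V_p$, their sum is at most $C\|\eta\|^2$ in absolute value, because $h'$ is bounded. Since $\operatorname{tr}L=2\operatorname{tr}\Gamma+F\operatorname{tr}\Gamma^2$ and $\det D=\det(I+\Gamma)^2$,
$$
\mathcal K_\infty\to\mathcal K(I). \tag{B.5}
$$

Next we show that $I(V;Y)=\frac{pd}2\log(1+\omega)+o(p)$. The upper bound is the Gaussian channel capacity. For the lower bound, write a matrix of independent $N(0,1/p)$ entries in polar form $VA$, with $A$ independent of $V$. Let $\widetilde Y$ be the channel output for this input. Then
$$
\frac{pd}2\log(1+\omega)\le I(A;\widetilde Y\mid V)+I(V;\widetilde Y\mid A).
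$$
The first term is $O(\log p)$, since that channel has dimension $d^2$. Given $A$, the second channel is a degraded version of the original one at strength $\omega\|A\|^2$. The function $I(V;Y)$ is $(pd/2)$-Lipschitz in $\omega$, and $\mathbb E\big|\|A\|^2-1\big|\to0$. So the second term is at most $I(V;Y)+o(p)$. This proves
$$
\mathcal P_p(0,\omega)\to\mathcal P(0,\omega). \tag{B.6}
$$

*Step 4: equality.* By (B.1), (B.2), (B.4), (B.6) and Fatou's lemma,
$$
\liminf(\mathcal P_p-\mathcal P)(\alpha,\omega)\ge0.
$$
Now take $\omega'>\omega$. Integrating the second inequality of (B.4), and then using $\mathcal K_j\le\mathcal K_\infty$ with (B.5) and (B.6), gives
$$
\begin{aligned}
\limsup(\mathcal P_p-\mathcal P)(\alpha,\omega)&\le\limsup(\mathcal P_p-\mathcal P)(\alpha,\omega')\\
&\le\int_0^\alpha\big[\mathcal K(I)-\mathcal K(Q(a,\omega'))\big]\,da.
\end{aligned}
$$
The integral tends to zero as $\omega'\to\infty$, because $R(a,\omega')\succeq\omega'I$. Hence $\mathcal P_p\to\mathcal P$.

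The sequence $\mathcal K_l$ is nondecreasing in $l$, and $q_p$ is nondecreasing in $\omega$. Taking difference quotients in (B.2) therefore gives
$$
\mathcal K_{\lfloor\alpha p\rfloor}\to\mathcal K(Q),\qquad q_p\to\operatorname{tr}Q. \tag{B.7}
$$
Steps 1–4 did not use $\theta_0\ne\theta_1$.

*Step 5: arbitrary classifiers.* Fix $\delta>0$. Choose $t\ge1$ and a finite partition of $\mathbb R^{2d}$ into boxes, and let $\chi$ be the box containing $\zeta_t(x)$. By Lemma A.1, we can make these choices so that the limiting divergence between the laws of $(\chi,y)$ under $P_l$ and $P_l^0$ exceeds $\mathcal K(Q)-\delta$.

Let $P'$ have density $P_l(\chi,y)/P_l^0(\chi,y)$ with respect to $P_l^0$. The chain rule and (B.7) give
$$
\mathrm{KL}(P_l\|P')\le\delta+o(1).
$$
Under $P'$, the pair $(\chi,y)$ has the same law as under $P_l$, and $(\mathcal D_l,x)$ is independent of $y$ given $\chi$.

The true error of a classifier is the $P_l$-expectation of the bounded loss $(\pi_y/\nu_y)\mathbf 1\{\psi\ne y\}$. Under $P'$, this expectation is at least the Bayes error based on $\chi$. The limit of that Bayes error is at least $\mathcal E(R_t)\ge\mathcal E(R(\alpha,\omega))$. Pinsker's inequality, followed by $\delta\downarrow0$, gives the lower bound $\mathcal E(R(\alpha,\omega))$ under $P_l$.

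If $\alpha>1/J$, the sample contains at least $n_i$ points from each class with probability tending to one. So the bound also applies to the fixed class sizes of Section 2. Let $\alpha\downarrow1/J$.

*Step 6: removing the side information.* As $\omega\downarrow0$, $R(\alpha,\omega)$ decreases to a fixed point $R^+\succeq R_*$ of $\alpha\Psi$. It remains to show that $\mathcal E(R^+)=\mathcal E(R_*)$.

Let $\mathcal A$ be the range of $R_*$. It contains every $\theta_i$. If $u\perp\mathcal A$ and $\tilde u=(u,0)\in\mathbb R^{2d}$, then
$$
0=u^TR_*u\ge\alpha\,\tilde u^TLG(R_*)L\tilde u.
$$
The matrices $G(R_*)$ and $\bar R_*$ have the same kernel, so $L_{11}u=\operatorname{diag}(\lambda_j)u$ is orthogonal to $\mathcal A$. Thus $\mathcal A$ is invariant under $\operatorname{diag}(\lambda_j)$, and hence under $\Gamma$.

For every $\omega$, the recursion therefore splits over $\mathcal A\oplus\mathcal A^\perp$, and $\mathcal E$ depends only on the first block. Restrict to that block, where $R_*\succ0$.

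Let $\kappa\ge1$ be minimal with $R^+\preceq\kappa R_*$. If $\kappa>1$, then $G(\kappa R_*)\prec\kappa G(R_*)$. So $G(\kappa R_*)\preceq\kappa'G(R_*)$ for some $\kappa'\in[1,\kappa)$. This gives
$$
R^+\preceq\alpha\Psi(\kappa R_*)\preceq\kappa'R_*,
$$
a contradiction. Hence $R^+=R_*$ on $\mathcal A$, and the lower bound follows. The minimax statement follows from Theorem 1 and $P(V\in\mathcal V_p)\to1$. ∎

## Appendix C. Proof of Theorem 3

*Part (a).* Use Appendix B with $d=1$, $\Theta=0$ and $\alpha>1/J$. By (B.3) and $0\le q_p\le1$, there is a strength $\omega_p\in(0,\omega]$ at which
$$
\mathbb E\|\operatorname{Cov}(v\mid\mathcal D_l)\|_F^2\le\frac1{p\omega}.
$$
Split the posterior second moment at that strength into its mean and covariance parts. This gives
$$
\mathbb E\langle\hat v,v\rangle^2\le q_p(\alpha,\omega_p)+(p\omega)^{-1/2}\le q_p(\alpha,\omega)+o(1).
$$
By (B.7), the right side tends to $R/(1+R)$, where
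$$
1=\frac\omega R+\alpha\sum_\pm\frac{\lambda_\pm^2}{1+\ell_\pm R}.
$$
Letting $\alpha\downarrow1/J$ and then $\omega\downarrow0$ gives $R\to\rho$.

*Part (b): an eigenvector in the limiting model.* Now let $\alpha=1/J$. Direct calculation gives
$$
I-D^{-1}=\begin{pmatrix}2\beta-F\beta^2&e_2\beta\\ e_2\beta&0\end{pmatrix},\qquad 
S_h=\sum_{k,l}(I-D^{-1})_{kl}X_k^TX_l.
$$
Rotate the view index so that $D$ is diagonal, and label the new views by $k=\pm$. The relations of Appendix A are preserved. Put
$$
s_k=\frac{\lambda_k}{1+\ell_k\rho},\qquad w_k=\frac{s_k}{1+s_k}=\frac{\lambda_k}{\ell_k(1+\rho)}<1.
$$
Then $S:=S_h/(1+\rho)=\sum_kw_kX_k^TX_k$. By (4.2), $\alpha\sum_ks_k\lambda_k=1$ and $\alpha\sum_ks_k^2<1$.

In the limiting model, $X_k=\mathsf b_k^*+A_k$ and $A_k^*A_k=\alpha(I+\lambda_kvv^T)$. The operator $\mathsf N=\sum_ks_k\mathsf b_kA_k$ maps into $v^\perp$, and its restriction to $v^\perp$ has squared norm $\alpha\sum_ks_k^2<1$. So $\xi=\sum_{j\ge0}\mathsf N^jv$ converges. It satisfies $\xi=v+\mathsf N\xi$ and $\langle\xi,v\rangle=1$. Its norm solves
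$$
\|\xi\|^2=1+\alpha\sum_ks_k^2\big(\|\xi\|^2+\lambda_k\big),
$$
which gives $\|\xi\|^2=1+1/\rho$. Since $X_k\xi=(1+s_k)A_k\xi$,
$$
S\xi=\sum_ks_k\big(\mathsf b_kA_k\xi+\alpha\xi+\alpha\lambda_kv\big)=b\,\xi,\qquad b=1+\alpha\sum_ks_k.
$$
By Steps 1 and 2 of Appendix A, the moments of the spectral measure of $S$ at $v$ converge in probability to those in the model. The limiting measure has compact support and an atom at $b$ of mass at least $\|\xi\|^{-2}=\rho/(1+\rho)$.

*Only one eigenvalue lies near or above $b$.* Let $\mathbf Z$ stack $Z_+$ and $Z_-$, and let $W=\operatorname{diag}(w_+I_n,w_-I_n)$. By (A.1), the compressions of $S$ and $\mathbf Z^TW\mathbf Z$ to $v^\perp$ differ by $o_P(1)$. By interlacing, it suffices to show that, for some $\delta>0$, with probability tending to one,
$$
\lambda_{\max}(\mathbf Z^TW\mathbf Z)\le b-\delta. \tag{C.1}
$$
We use two published results.

(i) Let $\mathbf Z$ have independent $N(0,1/p)$ entries and proportional dimensions. Let $W$ be bounded and diagonal, with entries of either sign. With probability tending to one, the spectrum of $\mathbf Z^TW\mathbf Z$ lies in any fixed neighborhood of the support of its deterministic Marchenko–Pastur equivalent [18]. A point
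$$
\varphi(u)=\frac1u+\frac1p\sum_i\frac{W_{ii}}{1-uW_{ii}}
$$
with $\varphi'(u)<0$ lies outside that support [17].

(ii) Let an $N\times N$ symmetric matrix $\mathcal L$ be a deterministic matrix plus independent centered summands of norm at most $r$. Put $\sigma^2=\|\mathbb E(\mathcal L-\mathbb E\mathcal L)^2\|$, and let $\sigma_*^2$ be the supremum of $\operatorname{Var}\langle u,\mathcal Lu'\rangle$ over unit vectors. With probability at least $1-Ne^{-t}$, the spectra of $\mathcal L$ and of a Gaussian matrix with the same mean and covariance are within Hausdorff distance
$$
C\big(\sigma_*t^{1/2}+r^{1/3}\sigma^{2/3}t^{2/3}+rt\big),
$$
where $C$ is universal [19].

In our case, as $p\to\infty$, $\varphi(1)\to b$ and
$$
u^2\varphi'(u)\to-1+\alpha\sum_k\Big(\frac{uw_k}{1-uw_k}\Big)^2.
$$
The right side increases on $(0,1]$ and is negative at $u=1$. Hence $\varphi$ decreases on a slightly longer interval, from $+\infty$ to a value below $b$. Result (i) proves (C.1) for Gaussian $\mathbf Z$. This covers $F=1$.

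If $F>1$, both $w_\pm$ are nonzero. Consider
$$
\mathcal L_y=\begin{pmatrix}yI&\mathbf Z^T\\ \mathbf Z&W^{-1}\end{pmatrix}.
$$
The upper left block of its inverse is $(yI-\mathbf Z^TW\mathbf Z)^{-1}$. For Gaussian $\mathbf Z$, (C.1) bounds $\|\mathcal L_y^{-1}\|$ uniformly on each fixed interval $[b-\delta/2,C_0]$.

Truncate the independent pairs $(Z_{li},g(Z_{li}))$ at norm $p^{1/10}$, then center and standardize them. This changes $\mathbf Z$ by $o_P(1)$ in norm. Apply (ii) with $r=O(p^{-2/5})$, $\sigma=O(1)$, $\sigma_*=O(p^{-1/2})$ and $t=\log^2p$. The bound on $\|\mathcal L_y^{-1}\|$ transfers, up to a factor of two, at every point of a fixed finite grid.

A sufficiently fine grid then excludes eigenvalues of $\mathbf Z^TW\mathbf Z$ from $[b-\delta/2,C_0]$. For $C_0$ large, the norm bound on $\mathbf Z$ excludes larger eigenvalues. This proves (C.1), with $\delta/2$ in place of $\delta$.

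All the spectral mass near $b$ is therefore carried by the top eigenvector, so
$$
\langle\hat v,v\rangle^2\ge\frac\rho{1+\rho}-o_P(1).
$$
Together with part (a), this gives convergence in probability. ∎
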